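# Non-convergence of Unprojected Riemannian Adaptive Algorithms for Poincaré Embeddings and a Sharp Projection Condition for Local Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper analyzes Riemannian adaptive optimization algorithms on their standard benchmark, the Poincaré embedding of the transitive closure of a tree. We assume that the root has at least two children and that two incomparable nodes each have at least two leaves below them. The ranking loss has infimum zero in every dimension $d\ge2$. We prove that, without projection, RSGD, RAdaGrad, RAdam, RAMSGrad, and modified RAMSGrad almost surely fail to converge to this infimum. This holds for every initial point, all bounded learning rates, and all momentum parameters bounded away from one. With full gradients and no momentum, no choice of one learning rate per node and iteration succeeds.

We then project onto balls of radii $R_n\uparrow\infty$. For full gradients, no momentum, and bounded learning rates of order $\gamma_n$, the loss converges to zero from every starting time and every point of sufficiently small loss if and only if $\sum_n\gamma_ne^{-2R_n}=\infty$. With decreasing square-summable rates, the same condition gives local convergence, with high probability, of RSGD and RAMSGrad with momentum and negative sampling. Finally, for complete trees of height $h\ge2$, the best polynomial convergence exponent of a sequence with bounded steps lies between $2/(2h-1)$ and $2/h$.

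## 1 Introduction

Poincaré embeddings, introduced by Nickel and Kiela [1], represent a hierarchy by points of hyperbolic space. The points are learned by minimizing a softmax ranking loss on a product of Poincaré balls, with one factor per symbol. This problem has become a standard test for Riemannian stochastic optimization.

The basic method is Riemannian stochastic gradient descent (RSGD) [2]. Bécigneul and Ganea [3] gave each factor its own adaptive learning rate and obtained RAdaGrad, RAdam, and RAMSGrad. Sakai and Iiduka [4] proposed modified RAMSGrad and bounded its expected averaged objective value under constant and diminishing learning rates. They also reported experiments in which it minimized the embedding loss whatever the initial learning rate. The analyses in [3, 4] assume geodesic convexity, so they do not apply to the embedding loss.

Our motivation is to decide whether these algorithms solve the embedding problem. Without projection, the answer is negative for every tree with a little branching (Assumption 2.1). The results are as follows.

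- **Non-convergence.** From any initial point, the loss of each of the five unprojected algorithms almost surely does not converge to its infimum. With full gradients and no momentum, even learning rates chosen with knowledge of the future cannot help (Theorem 3.1). If the tree has enough leaves relative to the dimension, full-gradient descent keeps a ranking error forever on an open set of initial points (Theorem 3.2).
- **A sharp repair.** For full gradients without momentum, local convergence is restored exactly when the projection radii $R_n\uparrow\infty$ satisfy $\sum_n\gamma_ne^{-2R_n}=\infty$, where $\gamma_n$ is the scale of the learning rates (Theorem 3.3 and Corollary 3.1). For a constant learning rate, the threshold is $R_n\approx\frac12\log n$. The condition also suffices for local convergence of stochastic RAMSGrad with momentum and decreasing square-summable rates (Theorem 3.4).
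- **The cost of depth.** On a complete tree of height $h\ge2$, no sequence with bounded steps has loss $o(n^{-2/h})$, and some such sequence has loss $O(n^{-2/(2h-1)})$ (Theorem 3.5).

Section 2 defines the problem and reviews related work. Section 3 presents the algorithm and the results, and Section 4 concludes. All proofs are in the appendices.

## 2 Mathematical Preliminaries

### 2.1 Definitions, assumptions, and main problem

Let $\mathcal B^d$, $d\ge2$, be the Poincaré ball of curvature $-1$, with origin $o$ and distance $d(\cdot,\cdot)$. Let $\mathcal T$ be a rooted tree with node set $\mathcal V$, root $r$, height $h$, and $N$ nodes. An embedding is a point $x=(x^u)_{u\in\mathcal V}$ of $M:=(\mathcal B^d)^N$. We write $d_{uv}:=d(x^u,x^v)$ and
$$X(R):=\{x\in M: d(o,x^u)\le R\text{ for all }u\}.$$
The symbol $\nabla$ denotes the Riemannian gradient, and $\nabla_u$ its component at $x^u$.

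Let $\mathcal D$ be the set of pairs $(u,v)$ such that $v$ is a proper ancestor of $u$. The negative examples of $u$ are $\mathcal N(u):=\{w\ne u:(u,w)\notin\mathcal D\}$. Put
$$\mathcal A:=\{(u,v,w):(u,v)\in\mathcal D,\ w\in\mathcal N(u)\},\qquad e_{uvw}:=\exp(d_{uv}-d_{uw}).$$
The loss of [1, 4], written as a negative log-likelihood, is
$$\mathcal L(x):=\sum_{(u,v)\in\mathcal D}\log\Big(1+\sum_{w\in\mathcal N(u)}e_{uvw}\Big).$$
With $\mathcal E:=\sum_{t\in\mathcal A}e_t$, we have $\log(1+\mathcal E)\le\mathcal L\le\mathcal E$. We say that $x$ *reconstructs* $\mathcal T$ if $e_t<1$ for all $t\in\mathcal A$, that is, if every node ranks all its ancestors before all its negative examples.

**Assumption 2.1.**

- (A1) The root has at least two children.
- (A2) There are nodes $a,b$, neither an ancestor of the other, such that $a$ has two leaf descendants $u_1,u_2$ and $b$ has two leaf descendants $u_3,u_4$.

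This assumption is in force throughout. Appendix D shows that $\inf_M\mathcal L=0$. The main problem is therefore the following.

**Problem 2.1.** Generate a sequence $(x_n)\subset M$ with $\mathcal L(x_n)\to0$.

### 2.2 Background and motivation

Good embeddings of trees exist and can be built combinatorially [5, 6]. The difficulty lies in finding them by gradient methods. Guo et al. [7] observed vanishing gradients near the boundary and proposed clipping. Mishne et al. [8] analyzed the interaction of this effect with floating-point arithmetic. Wang et al. [9] documented ranking errors that survive long training and proposed a dilation step.

The closest analysis that we know is by Papamichalis [10]. He considers one point moving against fixed anchors. He shows that the softmax force on a distant point is exponentially small and that its radial component can have either sign, and he studies boundedness of implicit updates. Li et al. [11] study radial and angular gradient dynamics for a classification loss whose flow decouples over the points.

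We consider the joint motion of all nodes in exact arithmetic. The key observation is that a leaf is never a positive example. At small loss, the repulsion that it receives as a negative example dominates the other forces on it. Each leaf is therefore trapped in a half-space, however its gradient is rescaled. On the other hand, the loss can tend to zero only if some leaves approach each other in direction.

## 3 Riemannian Adaptive Optimization for Poincaré Embeddings

### 3.1 Algorithm and its non-convergence

Let $\Pi_R$ be the metric projection onto the closed ball of radius $R$ about $o$, and let $\Pi_\infty$ be the identity.

**Algorithm 1.** Take radii $R_1\le R_2\le\cdots\le\infty$, a point $x_1\in X(R_1)$, and $\tau_0=0$. For $n=1,2,\dots$, compute $g_n=\nabla\ell_n(x_n)$ for a sampled loss $\ell_n$. For each $u\in\mathcal V$, set

1. $m_n^u=\beta_n\tau_{n-1}^u+(1-\beta_n)g_n^u$;
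2. $x_{n+1}^u=\Pi_{R_n}\big[\exp_{x_n^u}(-\eta_n^um_n^u)\big]$;
3. $\tau_n^u=$ the parallel transport of $m_n^u$ from $x_n^u$ to $x_{n+1}^u$.

If two nodes coincide, any subgradient of their distance may be used. The *full-gradient case* means $\ell_n=\mathcal L$ and $\beta_n=0$. In the stochastic case, $\mathcal F_n$ denotes the history through iteration $n$. Thus $x_n$ is $\mathcal F_{n-1}$-measurable, and $\ell_n$ is independent of $\mathcal F_{n-1}$.

**Assumption 3.1.** There are $K\ge1$ and $\bar\beta<1$ such that the following hold.

- (C1) The $\ell_n$ are i.i.d. and take finitely many values. Each has the form $\sum_jc_j\log(1+\sum_{t\in S_j}e_t)$, where $c_j>0$ and the $S_j$ are finite lists of triples in $\mathcal A$. Every triple occurs with positive probability.
- (C2) The $\beta_n\in[0,\bar\beta]$ are deterministic.
- (C3) $\gamma_n^u\le\eta_n^u\le K\gamma_n^u$ for some $\mathcal F_{n-1}$-measurable $\gamma_n^u\in[0,K]$.

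Condition (C1) covers full gradients, minibatches, and negative sampling. After enlarging $K$, it gives
$$g_n=\sum_{t\in\mathcal A}\omega_{n,t}\,e_t\,\nabla\log e_t,\qquad0\le\omega_{n,t}\le K,\qquad\omega_{n,t}e_t\le K,\tag{1}$$
with $\mathbb E[\omega_{n,t}\mid\mathcal F_{n-1}]\ge1/K$ whenever $\mathcal E(x_n)\le1$. In particular, $\|g_n^u\|\le G$ for a constant $G$.

Condition (C3) holds for all five algorithms, provided that the base learning rates $\alpha_n$ are deterministic and bounded and the adaptive methods use the usual constant $\epsilon>0$. RSGD has $\eta_n^u=\alpha_n$. The other four have $\eta_n^u=\alpha_n/\sqrt{\hat v_n^u}$. Let $s_n^u\ge\epsilon$ be the value that $\hat v_n^u$ would take if $g_n$ were zero. Then $s_n^u\le\hat v_n^u\le s_n^u+G^2$, and we can take $\gamma_n^u=\alpha_n/\sqrt{s_n^u+G^2}$.

**Theorem 3.1 (Non-convergence).** Let $R_n=\infty$, and let $x_1\in M$ be arbitrary.

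(a) In the full-gradient case, $\mathcal L(x_n)\not\to0$ for every choice of $\eta_n^u\ge0$. This remains true if the non-leaf nodes are moved arbitrarily at each iteration.

(b) Under Assumption 3.1, $\mathbb P(\mathcal L(x_n)\to0)=0$.

*Proof.* See Appendix B. ∎

If a run has nonincreasing loss, then its loss and its averaged loss have a positive limit. For other runs, the theorem does not exclude a subsequence with vanishing loss. The next theorem shows that the obstruction can also affect the ranking.

**Theorem 3.2 (Persistent ranking errors).** Suppose that $a$ and $b$ together have at least $d+2$ leaf descendants. There is a nonempty open set $U\subset M$ with the following property. Consider any full-gradient run with $R_n=\infty$ and $x_1\in U$, in which $\mathcal L(x_n)\le\mathcal L(x_1)$ for all $n$ and each node moves by at most $1$ per iteration. Then no iterate reconstructs $\mathcal T$.

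*Proof.* See Appendix B. ∎

### 3.2 Expanding projections and their convergence analysis

A projection prevents the leaves from escaping, but a fixed radius keeps the loss away from zero. The following theorem measures both effects.

**Theorem 3.3.** Consider the full-gradient case with finite radii and with $\gamma_n\le\eta_n^u\le K\gamma_n$, where $0<\gamma_n\le K$. There are $\epsilon_0,C>0$, depending only on $N$ and $K$, such that if $\mathcal L(x_1)\le\epsilon_0$, then $\mathcal L(x_n)$ is nonincreasing and the following hold.

(a) For all $1\le j<n$,
$$\mathcal L(x_n)\le\max\Big\{e^{-R_j/C},\ C\Big(\sum_{i=j}^{n-1}\gamma_ie^{-2R_i}\Big)^{-1}\Big\}.$$

(b) There is $c_*>0$, depending on $x_1$, $\mathcal T$, and $K$ but not on the radii or learning rates, such that
$$\sum_{i<n}\gamma_ie^{-2R_i}\le c_*\quad\Longrightarrow\quad\mathcal L(x_n)\ge c_*.$$

**Corollary 3.1 (Sharp condition).** In the setting of Theorem 3.3, let $R_n\to\infty$. The loss converges to zero for every starting time $n_0$ and every $x_{n_0}\in X(R_{n_0})$ with $\mathcal L(x_{n_0})\le\epsilon_0$ if and only if
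$$\sum_{n=1}^\infty\gamma_ne^{-2R_n}=\infty.\tag{2}$$

**Corollary 3.2 (Constant learning rate).** In the setting of Theorem 3.3, let $\gamma_n$ be constant and fix $x_1$ with $\mathcal L(x_1)\le\epsilon_0$.

(a) Let $R_n=R_1+c\log n$. If $0<c<1/2$, then $\mathcal L(x_n)=O(n^{-c/C}+n^{2c-1})$. If $c>1/2$ and $R_1$ is sufficiently large, then $\inf_n\mathcal L(x_n)>0$.

(b) Let $R_n=R$, and fix a target loss in $(0,c_*)$. As $R\to\infty$, the number of iterations needed to reach it is $\Theta(e^{2R})$.

For stochastic gradients, we replace (C3) by a stronger condition.

- (C4) $\eta_n^u=\gamma_n/w_n^u$, where $\gamma_n>0$ is deterministic and nonincreasing with $\sum_n\gamma_n^2\le K$. The weights $w_n^u\in[1/K,1]$ are $\mathcal F_n$-measurable and satisfy $\sum_n|w_n^u-w_{n-1}^u|\le K$, with $w_0^u:=1$.

RSGD satisfies (C4) when $\alpha_n$ is nonincreasing and square-summable. So does RAMSGrad, since its $\hat v_n^u$ is nondecreasing and bounded. For modified RAMSGrad, $\hat v_n^u-n\epsilon$ lies in $[0,G^2]$ and is constant for $n>1+G^2/\epsilon$. It therefore satisfies (C4) with $\gamma_n=\alpha_n/\sqrt{n\epsilon+G^2}$, whenever this sequence is nonincreasing and square-summable.

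**Theorem 3.4 (Stochastic local convergence).** Suppose that (C1), (C2), and (C4) hold, and that the radii are deterministic, tend to infinity, and satisfy (2). Then
$$\mathbb P\big(\mathcal L(x_n)\to0\big)\ge1-C\sqrt{\mathcal L(x_1)},$$
where $C$ depends only on $N$, $K$, $\bar\beta$, and the distribution of $\ell_1$.

*Proofs.* See Appendix C. ∎

The last theorem is independent of the algorithm. It shows that a polynomial rate, as in Corollary 3.2(a), is the best possible with bounded steps.

**Theorem 3.5 (Dependence on depth).** Let $k$ be the depth of the lowest common ancestor of $a$ and $b$, where the root has depth zero. Every sequence in $M$ with $\sup_nd(x_n,x_{n+1})<\infty$ satisfies
$$\limsup_{n\to\infty}n^{2/(k+2)}\mathcal L(x_n)>0.$$
Some such sequence satisfies $\mathcal L(x_n)=O(n^{-2/(2h-1)})$.

*Proof.* See Appendix D. ∎

For a complete tree with branching at least two and $h\ge2$, we can take $k=h-2$. The optimal exponent then lies in $[2/(2h-1),\,2/h]$.

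### 3.3 Comparison with the existing results

The bound in [4, Theorem 3.1] concerns geodesically convex objectives on a bounded set. It depends polynomially on the diameter. Corollary 3.2(b) shows that, for the embedding loss, the full-gradient iteration count is exponential in the radius, even from a point that already reconstructs the tree. The experiments in [4] constrain the Euclidean norm to $1-10^{-5}$, which corresponds to $e^{2R}\approx4\times10^{10}$.

In Euclidean space, scaling up a correctly ranked configuration decreases the loss. Homogeneity of this kind underlies the convergence of gradient descent on exponential-type losses [12, 13]. Lemma A.5 constructs a hyperbolic substitute for scaling. Its length is $O(e^R)$, and this is the source of the factor $e^{-2R_n}$ in (2).

Vanishing gradients [7, 8] suggest increasing or normalizing the learning rates. Theorem 3.1(a) shows that this cannot solve Problem 2.1 in the full-gradient case, because the obstruction lies in the direction of each leaf's gradient. The theorem does not cover methods that rescale radial and angular directions differently, such as the Euclidean parametrization studied in [8].

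## 4 Conclusion

For trees satisfying Assumption 2.1, the standard Riemannian adaptive algorithms do not minimize the Poincaré embedding loss without projection. Slowly expanding projections restore local convergence, and condition (2) is sharp in the full-gradient case.

The positive results start from small loss, and their constants are not optimized in $N$. We have not determined the size of the limiting loss, or the probability of a ranking error, under the usual initialization near the origin. We report no numerical experiments.

## A Lemmas

Write $(y|z)_p:=\frac12\big(d(p,y)+d(p,z)-d(y,z)\big)$. Node names stand for their positions. The letters $c,C$ denote positive constants that may change from line to line. We use the following standard facts [14, 15].

- **(H1)** There is a universal $\delta_0$ such that $(y|z)_p\ge\min\{(y|q)_p,(q|z)_p\}-\delta_0$. Equivalently, $d(y,z)+d(p,q)\le\max\{d(y,p)+d(z,q),\,d(y,q)+d(z,p)\}+2\delta_0$.
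- **(H2)** Any $N+1$ points of $\mathcal B^d$ can be mapped into a metric tree so that all distances change by at most a constant $c_N$. This is Gromov's tree approximation [15, Chapter 2].
- **(H3)** The maps $\log_p$ and $\Pi_R$ are nonexpansive. If $z$ is in the ball of radius $R$, then $d(y,z)^2\ge d(y,\Pi_Ry)^2+d(\Pi_Ry,z)^2$.

For a closed half-space $H$, let $\phi_H$ be the signed distance to $\partial H$, positive inside $H$. The function $\phi_H^+=\max\{\phi_H,0\}$ is geodesically convex, because it is the distance to a convex set. We call half-spaces *separated* if their closures in the closed unit ball are pairwise disjoint.

**Lemma A.1.** For $y\ne p$, let $\nu_y:=\nabla_pd(p,y)$.

(a) With $s=(y|z)_p$,
$$\frac{\|\nu_y-\nu_z\|^2}4=\frac{\sinh(d(p,y)-s)\,\sinh(d(p,z)-s)}{\sinh d(p,y)\,\sinh d(p,z)}\le e^{-2s}.$$

(b) If $\phi_H(p)>0\ge\phi_H(y)$, then $\|\nabla\phi_H(p)-\nu_y\|\le2e^{-\phi_H(p)}$.

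*Proof.* Part (a) is the half-angle form of the hyperbolic law of cosines. For (b), the function $\sinh\phi_H$ satisfies $f''=f$ along unit-speed geodesics. Hence
$$0\ge\sinh\phi_H(y)=\sinh\phi_H(p)\cosh d(p,y)-\cosh\phi_H(p)\,\langle\nabla\phi_H(p),\nu_y\rangle\sinh d(p,y).$$
Thus $\langle\nabla\phi_H(p),\nu_y\rangle\ge\tanh\phi_H(p)\ge1-2e^{-2\phi_H(p)}$. ∎

**Lemma A.2.** If $\mathcal E(x)=e^{-\mu}<1$, then $d_{uw}-d_{uv}\ge\mu$ for all $(u,v,w)\in\mathcal A$, and all pairwise distances are at least $\mu$.

Moreover, let $f=\mathcal L$, or let $f=\mathbb E\ell_1$ under (C1). If $\mathcal E(x)$ is sufficiently small, then on the ball of radius $2$ about $x$ the function $f$ is smooth and
$$c\,\mathcal E(x)\le f\le C\mathcal E(x),\qquad\|\nabla f\|+\|\nabla^2f\|\le C\mathcal E(x).$$
On this ball, $\nabla f=\sum_tp_te_t\nabla\log e_t$ with $p_t\in[c,C]$.

*Proof.* The first inequality is $e_t\le\mathcal E$. For distinct non-root nodes $u,w$, one of $(u,r,w)$ and $(w,r,u)$ is in $\mathcal A$, so $d_{uw}\ge\mu$. For $w\ne r$, (A1) gives a child $u$ of $r$ that is incomparable with $w$. Then $d_{wr}\ge d_{uw}-d_{ur}\ge\mu$.

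The remaining claims follow from three facts. Each $\log e_t$ is $4$-Lipschitz. The first two derivatives of the distance are bounded where the distance is at least $1$. Finally, $f$ is a smooth function of $(e_t)$ that vanishes at $0$ and has positive partial derivatives there. ∎

A leaf $u$ is a negative example of every node $v\ne u,r$. Define
$$F_u:=\sum_{v\ne u,r}e_{vru}\le\mathcal E,\qquad\hat F_u:=\sum_{v\ne u,r}\omega_{vru}\,e_{vru},$$
where the weights are those in (1).

**Lemma A.3 (Force on a leaf).** Let $u$ be a leaf. Let $H$ be a half-space with $\phi_H(x^u)>0$ and with $\phi_H(x^v)\le0$ for some node $v$. Suppose that $\vartheta:=2e^{-\phi_H(x^u)}+2\sqrt{F_u}\le1$. Then $\|\nabla\phi_H-\nu_v\|\le\vartheta$ at $x^u$ for every $v\ne u$, and every $g$ of the form (1) satisfies
$$\langle\nabla\phi_H,-g^u\rangle\ge\tfrac12\hat F_u-2K|\mathcal A|\vartheta F_u.\tag{3}$$
If, in addition, $\mathcal L(x)\le B$ and $\vartheta\le e^{-B}/(8|\mathcal A|)$, then
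$$\langle\nabla\phi_H,-\nabla_u\mathcal L\rangle\ge\tfrac14e^{-B}F_u,\tag{4}$$
and $\phi_H$ is nondecreasing along the entire ray $s\mapsto\exp_{x^u}(-s\nabla_u\mathcal L)$, $s\ge0$.

*Proof.* Since $F_u<1$, no other node coincides with $x^u$. For $v,w\notin\{u,r\}$, the triangle inequality $d_{vw}\le d_{vr}+d_{wr}$ and direct substitution give
$$e^{-(v|w)_u}\le\sqrt{e_{vru}e_{wru}}\le F_u,\qquad e^{-(r|w)_u}\le\sqrt{F_u},\qquad\sqrt{e_{urw}}\,e^{-(r|w)_u}=e^{d_{rw}/2-d_{uw}}\le F_u.\tag{5}$$
By Lemma A.1(a), any two of the vectors $\nu_v$ at $x^u$ differ by at most $2\sqrt{F_u}$. Lemma A.1(b) then gives $\|\nabla\phi_H-\nu_v\|\le\vartheta$.

Because $u$ is never a positive example,
$$-g^u=\sum_{t=(v,v',u)}\omega_te_t\,\nu_v-\sum_{t=(u,v,w)}\omega_te_t\,(\nu_v-\nu_w).$$
We have $\langle\nabla\phi_H,\nu_v\rangle\ge1/2$, so the first sum contributes at least $\hat F_u/2$.

For the second sum, (1) gives $\omega_te_t\le K$ and $\omega_t\sqrt{e_t}\le K$. Using the first bound in (5) when $v\ne r$, and the third when $v=r$, we obtain $\omega_te_t\|\nu_v-\nu_w\|\le2KF_u$. Since $\nu_v+\nu_w$ is orthogonal to $\nu_v-\nu_w$,
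$$|\langle\nabla\phi_H,\nu_v-\nu_w\rangle|=\big|\big\langle\nabla\phi_H-\tfrac12(\nu_v+\nu_w),\,\nu_v-\nu_w\big\rangle\big|\le\vartheta\|\nu_v-\nu_w\|.$$
This proves (3).

For $g=\nabla\mathcal L$, the bounds in (1) hold with $K=1$, and $\omega_t\ge e^{-B}$. This gives (4). The last claim follows from the convexity of $\phi_H^+$. ∎

**Lemma A.4.**

(a) If $T>0$ and $\mathcal E(x)<e^{-2T}/16$, there are separated half-spaces $H_u$, indexed by the leaves, with $\phi_{H_u}(x^u)=T$. In the Klein model centered at $x^r$, they have the form $\{y:\langle y,\xi_u\rangle\ge\kappa_u\}$, with unit vectors $\xi_u$ and $\kappa_u\in(0,1)$.

(b) For any separated half-spaces $H_1,\dots,H_4$,
$$\inf\{\mathcal L(x):x^{u_i}\in H_i,\ i=1,\dots,4\}>0.$$

*Proof.* (a) Write $\mathcal E(x)=e^{-\mu}$, so that $d_{ur}\ge\mu>T$. Let $\xi_u$ be the direction of $x^u$ from $x^r$, and put $\kappa_u=\tanh(d_{ur}-T)$. The closure of $H_u$ omits the center and lies in the cone about $\xi_u$ of half-angle
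$$\arccos\kappa_u=2\arctan e^{T-d_{ur}}\le2e^{T-d_{ur}}.$$

For distinct leaves $u,v$, let $s=(u|v)_r$. By (5), $d_{ur}-s=(r|v)_u\ge\mu/2$, and likewise $d_{vr}-s\ge\mu/2$. The identity in Lemma A.1(a) gives
$$\|\xi_u-\xi_v\|\ge2e^{-s}(1-e^{-\mu})\ge e^{-s}.$$
The two half-angles sum to at most $4e^{T-\mu/2}e^{-s}<e^{-s}$. Hence the half-spaces are separated.

(b) Choose $p$ outside the four half-spaces. A ray from $p$ that enters $H_i$ stays there. The sets of directions from $p$ to the $H_i$ thus lie in disjoint compact caps, at mutual distance at least some $\kappa>0$.

Let $\mathcal E(x)=e^{-\mu}<1$. By symmetry, assume that $d(p,x^a)\ge d(p,x^b)$. For $i=1,2$, the triple $(u_i,a,b)$ is in $\mathcal A$, so
$$2(u_i|a)_p\ge2(u_i|b)_p+\mu\ge\mu.\tag{6}$$
By Lemma A.1(a), the directions of $u_1$ and $u_2$ from $p$ differ by at most $4e^{-\mu/2}$. Therefore $\mathcal E(x)\ge\kappa^2/16$. ∎

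**Lemma A.5 (A feasible descent direction).** Let $f$ be as in Lemma A.2. There are $c,C>0$ with the following property. If $x\in X(R)$, $\mathcal E(x)=e^{-\mu}$, $\mu\ge C$, and $R\ge C\mu$, then some $W\in T_xM$ satisfies
$$\|W\|\le Ce^R,\qquad\langle\nabla f(x),W\rangle\le-c\,\mathcal E(x),$$
and $\langle\nabla d(o,\cdot),W^u\rangle<0$ whenever $d(o,x^u)\ge R-1$.

*Proof.* **Step 1: linear systems.** Let $\mathcal S$ be a family of subsets of $\mathcal V$, and let $z\in\mathbb R^{\mathcal S}$. For $p,q\in\mathcal V\cup\{o\}$, let $D_z(p,q)$ be the sum of $z_S$ over the sets $S$ containing exactly one of $p,q$. Given $\mathcal A'\subset\mathcal A$ and $\mathcal V'\subset\mathcal V$, consider
$$D_z(u,w)-D_z(u,v)\ge1\quad((u,v,w)\in\mathcal A'),\qquad D_z(o,u)\le-1\quad(u\in\mathcal V').\tag{7}$$
There are finitely many such systems. Hence there is $C_1=C_1(N)\ge1$ such that each feasible one has a solution with $\|z\|_1\le C_1$.

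**Step 2: stretching a long edge.** Apply (H2) to the nodes and $o$. Take the tree spanned by their images, with the images and branch points as vertices. It has at most $2N$ edges. Each edge determines the set $S\subset\mathcal V$ of nodes that it separates from $o$. Denote its length by $l_S$.

Consider a long edge, and let $s$ be the tree distance from $o$ to its midpoint. Choose $p_*\in S$, and let $y$ be the point of the segment $[o,p_*]$ at distance $s$ from $o$. Gromov products are $1$-Lipschitz in the base point. For $p\in S$ and $q\notin S$, including $q=o$, this gives
$$(p|p_*)_y\ge(p|p_*)_o-s\ge l_S/2-3c_N,$$
$$(q|o)_y\ge(q|o)_{p_*}-d(p_*,y)\ge l_S/2-3c_N.$$
Thus $p$ and $q$ are far from $y$. By Lemma A.1(a), they are seen from $y$ in almost the directions of $p_*$ and $o$, which are opposite.

Use hyperboloid coordinates centered at $y$, with first spatial axis pointing to $p_*$. Uniformly as $l_S\to\infty$, we have $p_1/p_0\to1$ and $q_1/q_0\to-1$. Hence $\cosh d(p,q)=(2+o(1))p_0q_0$.

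Let $W_S$ move the nodes of $S$ by the infinitesimal translation $\dot p=(p_1,p_0,0,\dots,0)$, and fix the other nodes. It preserves all distances within $S$ and within its complement. For $p\in S$ and $q\notin S$, it changes $d(p,q)$ at the rate
$$\frac{p_1q_0-p_0q_1}{\sinh d(p,q)}=1+o(1).$$
Fix $l_0=l_0(N)$ so that this rate is within $1/(4C_1)$ of $1$ when $l_S\ge l_0$. The speed of $p$ is the hyperbolic cosine of its distance to the axis. The axis contains $o$, so this speed is at most $e^R$.

**Step 3: feasibility.** Let $\mathcal S$ consist of the sets with $l_S\ge l_0$, and let $l=(l_S)_{S\in\mathcal S}$. Then
$$|D_l(p,q)-d(p,q)|\le C_0:=c_N+2Nl_0.$$
Assume that $\mu\ge2C_0+1$. The vector $l$ solves (7) for $\mathcal A'=\mathcal A$ and $\mathcal V'=\emptyset$. This system therefore has a solution $z^0$ with $\|z^0\|_1\le C_1$.

Now take $\mathcal A'=\{t:e_t\ge\mathcal E^2\}$ and $\mathcal V'=\{u:d(o,x^u)\ge R-1\}$, and put $z'=3\mu z^0-l$. For triples in $\mathcal A'$,
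$$D_{z'}(u,w)-D_{z'}(u,v)\ge3\mu-(2\mu+2C_0)\ge1.$$
For $u\in\mathcal V'$,
$$D_{z'}(o,u)\le3\mu C_1-(R-1-C_0)\le-1,$$
provided that $R\ge C\mu$. Thus this system is feasible too, and it has a solution $z$ with $\|z\|_1\le C_1$.

**Step 4: the direction.** Put $W=\sum_Sz_SW_S$, so that $\|W\|\le Ce^R$. It changes each $d(p,q)$ at a rate within $1/4$ of $D_z(p,q)$. This gives the radial claim. It also gives $\langle\nabla\log e_t,W\rangle\le-1/2$ for $t\in\mathcal A'$, and $\langle\nabla\log e_t,W\rangle\le C_1+1/2$ for all $t$. The triples outside $\mathcal A'$ contribute at most $|\mathcal A|\mathcal E^2$ to $\mathcal E$. By Lemma A.2, $\langle\nabla f,W\rangle\le-c\,\mathcal E+C\mathcal E^2$, which proves the claim for large $\mu$. ∎

## B Proofs of Theorems 3.1 and 3.2

Write $\phi_u:=\phi_{H_u}$.

*Proof of Theorem 3.1(a).* Fix $T$, and then $\epsilon_0\le1$, so that $\mathcal L\le\epsilon_0$ implies
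$$2e^{-T}+2\sqrt{\mathcal E}\le\frac{e^{-1}}{8|\mathcal A|},\qquad\mathcal E<\frac{e^{-2(T+1)}}{16}.\tag{8}$$
Suppose that $\mathcal L(x_n)\le\epsilon_0$ for all $n\ge n_0$. Lemma A.4(a) gives separated half-spaces with $\phi_u(x_{n_0}^u)=T$.

Assume that $\phi_u(x_n^u)\ge T$ for every leaf $u$. Then the other leaves lie outside $H_u$, so Lemma A.3 applies with $B=1$. It gives $\phi_u(x_{n+1}^u)\ge T$, whatever $\eta_n^u\ge0$ is. By induction, every leaf stays in its half-space. Lemma A.4(b) then bounds the loss away from zero. The updates of the non-leaf nodes were not used. ∎

*Proof of Theorem 3.1(b).* Fix $T$ large enough that, for all sufficiently small $\delta>0$, we have $2e^{-T}+2\sqrt\delta\le1$ and
$$\lambda:=2K|\mathcal A|\big(2e^{-T}+2\sqrt\delta\big)\le\frac{(1-\bar\beta)^2}{8K^2}.$$
Take $\delta$ small enough that also
$$\delta<\frac{e^{-2(T+1)}}{16},\qquad\bar\beta e^{8K^3\delta}\le\frac{1+\bar\beta}2,\qquad\frac{K^2\delta}{1-\bar\beta}\le\frac12.$$
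For a deterministic $n_0$, define the event
$$A_{n_0}:=\Big\{\mathcal E(x_n)\le\delta\text{ for all }n\ge n_0,\ \ \max_u\|\tau_{n_0-1}^u\|\le\delta\Big\}.$$
By (1), $\|g_n^u\|\le2K\mathcal E(x_n)$. Thus, if $\mathcal L(x_n)\to0$, then $m_n\to0$, and $A_{n_0}$ occurs for all large $n_0$.

**Pathwise estimate.** Work on $A_{n_0}$. Choose separated half-spaces with $\phi_u(x_{n_0}^u)=T+1$. Fix a leaf $u$, and write $F_n,\hat F_n$ for $F_u,\hat F_u$ at iteration $n$. Each node moves by at most $2K^3\delta$ per iteration, so $F_n\le e^{8K^3\delta}F_{n+1}$.

Suppose that every leaf has depth at least $T$ in its half-space at times $n_0,\dots,n$. Put $q_j:=\langle\nabla\phi_u(x_j^u),-m_j^u\rangle$. The geodesic $s\mapsto\exp_{x_j^u}(-sm_j^u)$ has velocity $-\tau_j^u$ at $s=\eta_j^u$. Convexity of $\phi_u^+$ therefore gives
$$\phi_u^+(x_{j+1}^u)\ge\phi_u(x_j^u)+\eta_j^uq_j\quad(n_0\le j\le n),$$
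$$\langle\nabla\phi_u(x_{j+1}^u),-\tau_j^u\rangle\ge q_j\quad(n_0\le j<n).$$
With (3) and the convention $q_{n_0-1}:=-\delta$, we obtain
$$q_j\ge\beta_jq_{j-1}+(1-\beta_j)\big(\tfrac12\hat F_j-\lambda F_j\big).$$
Unrolling this recursion, and using $\sum_{i=n_0}^j\bar\beta^{j-i}F_i\le2F_j/(1-\bar\beta)$, gives
$$q_j\ge\frac{1-\bar\beta}2\hat F_j-\frac{2\lambda}{1-\bar\beta}F_j-\delta\bar\beta^{j-n_0+1}.$$
By (C3) and the choice of $\lambda$ and $\delta$,
$$\phi_u^+(x_{n+1}^u)\ge T+\frac12-\frac{1-\bar\beta}2S_n^u,$$
where
$$S_n^u:=\sum_{j=n_0}^n\gamma_j^u\Big(\frac{F_j}{2K}-\hat F_j\Big)\mathbf 1\{\mathcal E(x_j)\le\delta\}.$$
If $S_n^u<1$ for all $n$ and all leaves $u$, induction shows that every leaf stays at depth at least $T$. By Lemma A.4(b), the loss then does not tend to zero.

**Probability estimate.** The process $S_n^u$ is defined on the whole probability space. On $\{\mathcal E(x_j)\le\delta\}$, we have
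$$0\le\gamma_j^u\hat F_j\le K^2\delta,\qquad\mathbb E[\gamma_j^u\hat F_j\mid\mathcal F_{j-1}]\ge\gamma_j^uF_j/K.$$
Since $e^{-s}\le1-s/2$ on $[0,1]$, the process $\exp(S_n^u/(K^2\delta))$ is a nonnegative supermartingale started at $1$. The maximal inequality and a union bound over the leaves yield
$$\mathbb P\big(A_{n_0}\cap\{\mathcal L(x_n)\to0\}\big)\le Ne^{-1/(K^2\delta)}.$$
Let $n_0\to\infty$, using Fatou's lemma, and then let $\delta\to0$. ∎

*Proof of Theorem 3.2.* **Choice of half-spaces.** Work in the Klein model. Choose $i\ge2$ leaves below $a$ and $j\ge2$ leaves below $b$, with $i+j=d+2$. Assign to them the vertices of two regular simplices inscribed in the unit sphere. The simplices are centered at $o$ and lie in orthogonal subspaces of dimensions $i-1$ and $j-1$. Assign further distinct boundary points to the other leaves, and denote all these points by $\xi_u$.

The simplices cross transversally at an interior point of each, so they still intersect after small perturbations of their vertices. Take separated half-spaces $H_u=\{y:\langle y,\xi_u\rangle\ge\kappa\}$ with $\kappa$ close to $1$. If $x^u\in H_u$ for all leaves, no hyperplane strictly separates the leaves below $a$ from those below $b$. In a reconstruction, the bisector of $x^a$ and $x^b$ would do so. It therefore suffices to keep the leaves in these half-spaces.

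**An energy barrier.** Put $F:=\sum_uF_u$, summed over the leaves. Fix the non-leaf nodes, and place each leaf at distance $s$ from $o$ in direction $\xi_u$. As $s\to\infty$, we have $\phi_u(x^u)\to\infty$ and $F\to0$, while the loss stays below some $B$. Choose $T,\delta>0$ with $2e^{-T}+2\sqrt\delta\le e^{-B}/(8|\mathcal A|)$. The set
$$\Omega:=\{x:\phi_u(x^u)>T\text{ for all leaves }u,\ F(x)<\delta,\ \mathcal L(x)<B\}$$
is open and nonempty. Let $I:=\inf_\Omega\mathcal L$.

Starting from $x\in\Omega$, move every leaf along $\nabla\phi_u$ at unit speed. By (4), $\dot{\mathcal L}\le-\frac14e^{-B}F$ in $\Omega$. The derivative of $\log e_{vru}$ has two parts. The motion of $u$ contributes a number in $[-1,-1/2]$. The motion of $v$ contributes at most $1/4$ in absolute value, by the first assertion of Lemma A.3. Hence $-2F\le\dot F\le-F/4$.

The path thus stays in $\Omega$, and $F\to0$ along it. Integrating $\dot{\mathcal L}\le\frac18e^{-B}\dot F$ gives
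$$\mathcal L(x)\ge I+\tfrac18e^{-B}F(x)\qquad(x\in\Omega).\tag{9}$$

**Invariance.** Let $U:=\{x\in\Omega:\mathcal L(x)<I+\frac18e^{-B-4}\delta\}$. If $x_n\in U$, then (9) gives $F(x_n)<e^{-4}\delta$. Since each node moves by at most $1$, we have $F(x_{n+1})<\delta$. By Lemma A.3, the depths of the leaves do not decrease. Together with $\mathcal L(x_{n+1})\le\mathcal L(x_1)$, this gives $x_{n+1}\in U$. ∎

## C Proofs of Theorems 3.3 and 3.4 and the Corollaries

*Proof of Theorem 3.3.* Take $\epsilon_0$ small enough that (8) holds, Lemmas A.2 and A.5 apply, and each step has length at most $1$ at points with $\mathcal L\le\epsilon_0$. Write $\Delta_n^u:=\log_{x_n^u}x_{n+1}^u$.

By (H3),
$$\|\eta_n^ug_n^u\|^2\ge\|\Delta_n^u+\eta_n^ug_n^u\|^2+\|\Delta_n^u\|^2.$$
Equivalently, $\langle g_n^u,\Delta_n^u\rangle\le-\|\Delta_n^u\|^2/\eta_n^u$. The Hessian bound in Lemma A.2 gives, for small $\epsilon_0$,
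$$\mathcal L(x_{n+1})\le\mathcal L(x_n)-\frac{\|\Delta_n\|^2}{2K\gamma_n}.\tag{10}$$
In particular, the loss is nonincreasing.

**(a)** Suppose that $\mathcal L(x_n)\ge e^{-R_n/C}$, so that Lemma A.5 provides a direction $W$ at $x_n$ and $R_n\ge2$. We claim that
$$\langle-\eta_n^ug_n^u,W^u\rangle\le8\|\Delta_n^u\|\,\|W^u\|.\tag{11}$$
This is immediate when the projection is inactive.

Otherwise, let $\rho=d(o,x_n^u)\ge R_n-1\ge1$. Let $y$ be the point before projection, $s\le1$ the step length, and $\theta$ the angle between the step and the outward radial direction. Since $d(o,y)>\rho$, the law of cosines gives
$$-\cos\theta<\coth\rho\,\tanh(s/2)<1/\sqrt2.$$
Any inward radial component of the step is therefore smaller than its transverse component $s\sin\theta$. The radial component of $W^u$ is inward. Hence the left side of (11) is at most $2s\sin\theta\,\|W^u\|$.

The point $x_{n+1}^u$ lies on the line through $o$ and $y$. Let $\sigma\le1$ be the distance from $x_n^u$ to this line. The law of sines gives
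$$\sinh\sigma=\frac{\sinh\rho}{\sinh d(o,y)}\sinh s\,\sin\theta\ge\frac{\sinh1}{\sinh2}\,s\sin\theta.$$
Thus $\|\Delta_n^u\|\ge\sigma\ge\frac14s\sin\theta$, which proves (11).

Dividing (11) by $\eta_n^u$ and summing over $u$ gives $c\mathcal L(x_n)\le Ce^{R_n}\|\Delta_n\|/\gamma_n$. By (10),
$$\mathcal L(x_{n+1})\le\mathcal L(x_n)-c\gamma_ne^{-2R_n}\mathcal L(x_n)^2.$$
If $\mathcal L(x_n)>e^{-R_j/C}$, this estimate holds at all iterations $j,\dots,n-1$. Summing the increments of $1/\mathcal L$ proves (a).

**(b)** Apply Lemma A.4(a) at $x_1$ with depth $T+1$, where $T$ is as in (8). Let $\mathbf k(y)$ be the Klein coordinates centered at $p=x_1^r$, and put
$$H_u(\kappa):=\{y:\langle\mathbf k(y),\xi_u\rangle\ge\kappa\}.$$
Then
$$\sinh\phi_{H_u(\kappa)}(y)=\frac{(\langle\mathbf k(y),\xi_u\rangle-\kappa)\cosh d(p,y)}{\sqrt{1-\kappa^2}}.$$
Define
$$A_u:=\sinh(T+1)\sqrt{1-\kappa_u^2},\qquad\Phi_u(y):=\langle\mathbf k(y),\xi_u\rangle-\frac{A_u}{\cosh d(p,y)}.$$
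We have $\Phi_u(x_1^u)=\kappa_u$ and, for $|\kappa|<1$,
$$\Phi_u(y)\ge\kappa\iff\sinh\phi_{H_u(\kappa)}(y)\ge A_u/\sqrt{1-\kappa^2}.\tag{12}$$
Choose $\delta>0$ such that $\kappa_u-\delta>0$, the half-spaces $H_u(\kappa_u-\delta)$ are separated, and $A_u/\sqrt{1-(\kappa_u-\delta)^2}\ge\sinh T$ for every leaf $u$.

Suppose that $\Phi_u(x_i^u)\ge\kappa_u-\delta$ for every leaf $u$. With $\kappa=\Phi_u(x_i^u)$, the leaf $u$ has depth at least $T$ in $H_u(\kappa)$, and the other leaves are outside this half-space. By Lemma A.3 and (12), an unprojected step does not decrease $\Phi_u$.

A projected step ends on the sphere of radius $R_i$ and has length at most $1$. Since
$$\|\nabla\Phi_u(y)\|\le\frac{1+A_u}{\cosh d(p,y)},$$
such a step decreases $\Phi_u$ by at most $C'e^{-R_i}\|\Delta_i\|$, where $C'$ depends on $x_1$. By (10) and the Cauchy–Schwarz inequality, the total decrease before time $n$ is at most
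$$C'\Big(\sum_{i<n}\gamma_ie^{-2R_i}\Big)^{1/2}\big(2K\mathcal L(x_1)\big)^{1/2}.$$
If $c_*$ is small enough, this is at most $\delta$. By induction, each leaf then stays in $H_u(\kappa_u-\delta)$ through time $n$. Lemma A.4(b) proves (b), after decreasing $c_*$ if necessary. ∎

*Proofs of Corollaries 3.1 and 3.2.* If (2) holds, let $n\to\infty$ and then $j\to\infty$ in Theorem 3.3(a). If (2) fails, fix any $x$ with $\mathcal L(x)\le\epsilon_0$. Start from $x$ at a time $n_0$ so large that $x\in X(R_{n_0})$ and the tail of the series is at most $c_*$. Theorem 3.3(b) then applies at all later times. This proves Corollary 3.1.

The upper bounds in Corollary 3.2 follow from Theorem 3.3(a), with $j=\lceil n/2\rceil$ and $j=1$, respectively. The lower bounds follow from Theorem 3.3(b). ∎

*Proof of Theorem 3.4.* We use the Moreau-envelope method of Davis and Drusvyatskiy [16], which Alacaoglu et al. [17] extended to Euclidean AMSGrad. Here the momentum is placed inside the envelope.

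Put $f=\mathbb E\ell_1$ and $\varepsilon=\sqrt{\mathcal E(x_1)}$. We may assume that $\varepsilon$ is small, since otherwise the claim is trivial for large $C$. Let $n_*$ be the first time at which $\mathcal E(x_n)>\varepsilon$. For $n<n_*$, both $\|m_n\|$ and the step length are at most $C\varepsilon$. Hence $\mathcal E(x_n)\le2\varepsilon$ for $n\le n_*$.

Define
$$b_n:=\sum_{j\ge n}\gamma_j\prod_{i=n}^j\beta_i,\qquad\tilde\gamma_n:=(1-\beta_n)(\gamma_n+b_{n+1}).$$
Then $b_n=\beta_n(\gamma_n+b_{n+1})\le C\gamma_n$ and $c\gamma_n\le\tilde\gamma_n\le C\gamma_n$. Let $\Psi_n$ be the minimum of
$$J_n(z):=f(z)+\sum_u\Big[\frac{w_{n-1}^u}2d(x_n^u,z^u)^2+b_n\langle\tau_{n-1}^u,\log_{x_n^u}z^u\rangle\Big]$$
over $z\in X(R_n)$ with $d(x_n,z)\le1$. Choose an $\mathcal F_{n-1}$-measurable minimizer $z_n$, and put $D_n:=d(x_n,z_n)$. Comparing with $z=x_n$ and using Lemma A.2 gives, for $n\le n_*$,
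$$D_n\le C\varepsilon,\qquad f(x_n)-C\varepsilon^2\le\Psi_n\le f(x_n).\tag{13}$$

For $n<n_*$, the point $z_n$ is feasible in the definition of $\Psi_{n+1}$. The Hessian of the squared distance is bounded at distances up to $2$. Together with the nonexpansiveness of the projection, this gives
$$\frac{w_n^u}2d(x_{n+1}^u,z_n^u)^2\le\frac{w_n^u}2d(x_n^u,z_n^u)^2+\gamma_n\langle m_n^u,\log_{x_n^u}z_n^u\rangle+C\varepsilon^2\gamma_n^2,$$
$$\langle\tau_n^u,\log_{x_{n+1}^u}z_n^u\rangle\le\langle m_n^u,\log_{x_n^u}z_n^u\rangle+C\varepsilon^2\gamma_n.$$
Add $b_{n+1}$ times the second inequality to the first, substitute the definition of $m_n$, and sum over $u$. The result is
$$\Psi_{n+1}\le\Psi_n+\tilde\gamma_n\langle g_n,\log_{x_n}z_n\rangle+C\varepsilon^2r_n,\qquad r_n:=\gamma_n^2+\sum_u|w_n^u-w_{n-1}^u|.$$
By (C4), $\sum_nr_n\le C$. The Hessian bound for $f$ and the inequality $J_n(z_n)\le J_n(x_n)$ give
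$$\begin{aligned}\mathbb E[\langle g_n,\log_{x_n}z_n\rangle\mid\mathcal F_{n-1}]&\le f(z_n)-f(x_n)+C\varepsilon D_n^2\\&\le-\frac{D_n^2}{4K}+C\varepsilon^2\gamma_n^2.\end{aligned}$$
Consequently, for suitable constants $C,C''$, the process
$$U_n:=\Psi_n+\frac1{4K}\sum_{j<n}\tilde\gamma_jD_j^2+C\varepsilon^2\Big(C''-\sum_{j<n}r_j\Big),$$
stopped at $n_*$, is a nonnegative supermartingale. We have $U_1\le C\varepsilon^2$. If $n_*<\infty$, then (13) gives $U_{n_*}\ge c\varepsilon$. Thus $\mathbb P(n_*<\infty)\le C\varepsilon$.

Almost surely on $\{n_*=\infty\}$, the sequence $\Psi_n$ converges and $\sum_n\gamma_nD_n^2<\infty$. Suppose that $\lim\Psi_n>0$. By (13) and Lemma A.2, $\mathcal E(z_n)$ is bounded away from zero. Lemma A.5 therefore applies at $z_n$ for all large $n$. Its direction $W$ is feasible, because the constraint $d(x_n,z)\le1$ is inactive. Optimality of $z_n$ gives
$$0\le\langle\nabla J_n(z_n),W\rangle\le-c\,\mathcal E(z_n)+Ce^{R_n}(D_n+\gamma_n).$$
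It follows that $\sum_n\gamma_ne^{-2R_n}<\infty$, contrary to (2).

Hence $\lim\Psi_n\le0$. Since $b_n\to0$, we have $\Psi_n\ge f(z_n)-o(1)$, and Lemma A.2 gives $f(z_n)\ge c\,\mathcal E(x_n)$. Therefore $\mathcal L(x_n)\to0$. ∎

## D Proof of Theorem 3.5

**Lower bound.** Write $\mathcal E(x)=e^{-\mu}$ with $\mu$ large, and define
$$Q(x):=d_{u_1u_3}+d_{u_2u_4}-d_{u_1u_2}-d_{u_3u_4}.$$
We show that $Q$ is large while its gradient is small.

Let $p$ be the midpoint of $[x^a,x^b]$. The computation (6) gives $(u_i|a)_p\ge\mu/2$ for $i=1,2$, and $(u_j|b)_p\ge\mu/2$ for $j=3,4$. Also, $(a|b)_p=0$. By (H1), the products $(u_1|u_2)_p$ and $(u_3|u_4)_p$ are at least $\mu/2-\delta_0$. The products $(u_1|u_3)_p$ and $(u_2|u_4)_p$ are at most $2\delta_0$. Therefore
$$Q(x)\ge2\mu-12\delta_0.\tag{14}$$

Let $r=v_0,v_1,\dots,v_k$ be the path to the lowest common ancestor of $a$ and $b$. Put $\rho_j=\max_{i\le j}d_{v_jv_i}$. Then $\rho_0=0$, and Lemma A.2 gives $\rho_1\ge\mu$ if $k\ge1$. For $1\le j<k$, the node $v_{j+1}$ is a negative example of $v_j$, so $\rho_{j+1}\ge\rho_j+\mu$. Thus the four leaves have common ancestors $y,y'$ with $d_{yy'}\ge k\mu$.

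For distinct $u,v,w$ among these leaves, we have $d_{vu}\ge\mu+\max\{d_{vy},d_{vy'}\}$, and the same holds with $w$ in place of $v$. The four-point form of (H1) yields
$$2(v|w)_u\ge(k+2)\mu-2\delta_0.$$
Each nonzero component of $\nabla Q$ has the form $\nu_v-\nu_w$ at one of the four leaves. Lemma A.1(a) gives
$$\|\nabla Q(x)\|\le C\,\mathcal E(x)^{(k+2)/2}.\tag{15}$$

Suppose that a sequence with bounded steps has $\mathcal L(x_n)=o(n^{-2/(k+2)})$. Along each step, $\mathcal E$ changes by a bounded factor. Hence (15) gives $|Q(x_{n+1})-Q(x_n)|=o(1/n)$, so $Q(x_n)=o(\log n)$. This contradicts (14), which gives $Q(x_n)\ge\frac4{k+2}\log n-C$.

**Upper bound and the infimum.** We use a nested construction in the spirit of [5, 6], inside a totally geodesic upper half-plane. Number the children of each node by distinct integers in $\{1,\dots,N\}$. For small $\lambda>0$, place the node $v$ of depth $k_v$ and address $(j_1,\dots,j_{k_v})$ at
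$$(z_v,y_v)=\Big(\sum_{i=1}^{k_v}j_i\lambda^{i-1},\ \lambda^{2k_v}\Big).$$
If distinct nodes $u,v$ have their lowest common ancestor at depth $j$, then $|z_u-z_v|\asymp\lambda^j$ and $y_u,y_v\le\lambda^j$. Therefore
$$e^{d_{uv}}\asymp\frac{(z_u-z_v)^2+y_u^2+y_v^2}{y_uy_v}\asymp\lambda^{2j-2k_u-2k_v}.$$
If $v$ is an ancestor of $u$, then $j=k_v$, so $e^{d_{uv}}\asymp\lambda^{-2k_u}$. If $w\in\mathcal N(u)$, then $k_w\ge j+1$, so $e^{d_{uw}}\ge c\lambda^{-2k_u-2}$. Hence $\mathcal L=O(\lambda^2)$, and $\inf_M\mathcal L=0$.

The speed of this path with respect to $\lambda$ is $O(\lambda^{-2h})$. The choice $\lambda_n=(n+n_0)^{-1/(2h-1)}$, with $n_0$ large, has $|\lambda_{n+1}-\lambda_n|=O(\lambda_n^{2h})$. It thus gives bounded steps and $\mathcal L(x_n)=O(n^{-2/(2h-1)})$. ∎
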